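\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\def\qed{\hfill$\diamondsuit$}
\newcommand{\E}{{\rm E}}
\newcommand{\Pn}{{\mathbb P}_n}
\newcommand{\var}{{\rm var}}
\newcommand{\cor}{{\rm cor}}
\newcommand{\acor}{{\rm acor}}
\newcommand{\sacor}{{\rm sacor}}
\newcommand{\T}{{\cal T}}
\newcommand{\cE}{{\cal E}}
\newcommand{\Sh}{\hat{\cal S}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}}

\title{Exact Signal Thresholds for Aggregated Sure Independence Screening of Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aggregated correlation screening (AcorSIS) ranks each of $p$ variables by the largest absolute correlation between the response and an effect containing that variable. Zhang (2024) proved its sure screening property when $\log p=o(n^{1/2})$ and the squared correlations exceed $n^{-1/2}$, each with a polynomial margin. We prove it for $\log p=o(n)$ and squared correlations of the optimal order $(\log p)/n$, for sub-Gaussian variables and a response with more than four moments. For correlated normal designs with superpolynomial $p$, we find the exact constants. The minimax threshold over all screening rules is $4(\log p)/n$. AcorSIS does not attain it: its worst-case constant is $10$, or $6$ if the variables are independent. A stabilized version attains the constant $4$ with no additional tuning parameter and the same order of time and memory.
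\end{abstract}

\section{Introduction}

Screening is harder to analyze for interactions than for main effects, because a product of variables has heavier tails than its factors. Consider $n$ independent observations from
\begin{equation}\label{eq:model}
Y=\beta_0+\sum_{j=1}^p\beta_jX_j+\sum_{1\le j<k\le p}\beta_{jk}X_jX_k+\epsilon,
\end{equation}
where $p\gg n$ and the centered error $\epsilon$ is independent of $X=(X_1,\dots,X_p)^\top$. A variable is active if it occurs in a term with a nonzero coefficient, and $\T$ is the set of active variables. No heredity is assumed. A rule that retains $d\le n$ variables has the sure screening property if it retains all of $\T$ with probability tending to one.

Zhang~\cite{zhang} introduced aggregated correlation sure independence screening (AcorSIS) for this problem. The main theorem of that paper gives sure screening when $\log p=o(n^{1/2-c})$ and every important effect has squared sample correlation at least $n^{-1/2+c'}$ with the response. It also assumes a bound on sample eigenvalues. We show that this bound fails for independent normal variables as soon as $\log p\ge n^{1/4}$. The range in which AcorSIS works was therefore open, as was the question of whether another rule can do better.

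We answer both questions. Let $\rho_*$ be the smallest population aggregated correlation of an active variable, and suppose that $d$ is large enough relative to the collinearity of the design. First, AcorSIS has the sure screening property whenever $\log p=o(n)$ and $\rho_*^2\ge C(\log p)/n$. Second, for normal designs with $\log p/\log n\to\infty$, its threshold is
\[
\rho_*^2=\max(4,2v)\,\frac{\log p}{n},\qquad v=\max_k\var(X_kY)\in[1,5],
\]
where $X_k$ and $Y$ are standardized. One strong interaction can thus raise the level that other signals must exceed. Third, a modification of AcorSIS works down to $4(\log p)/n$ for every $v$, and no rule works uniformly below that level.

For main effects, Fan and Lv~\cite{fanlv} obtained sure screening with $\log p=o(n^{1-2a})$ for signals of size $n^{-a}$. Methods for interactions include recursive ranking~\cite{hallxue}, forward selection~\cite{haozhang}, partial correlation screening~\cite{niu}, the xyz algorithm~\cite{xyz}, interaction pursuit~\cite{ip,ipdc} and \textsf{sprinter}~\cite{yu}. The guarantees for unbounded variables have been weaker than for main effects. With sub-Gaussian variables, Theorem~1 of~\cite{ip} allows at most $\log p=o(n^{1/7})$. The strongest bound that we know for screening products by correlation is Theorem~5 of~\cite{yu}, which needs $\log p=O(n^{1/2})$ and a signal of order at least $(\log p)^{3/4}/n^{1/2}$. These two papers use different statistics from ours, and both attribute the loss to the presence of interactions. Our results show that the ordinary sample correlation suffers no loss in rate. We know of no earlier exact threshold for this problem.

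Several ingredients have precedents. The constant $4$ also governs the largest squared entry off the diagonal of a null sample correlation matrix~\cite{jiang,caijiang}. Miscalibration of interaction tests through heteroscedasticity is known in genetics~\cite{voorman,zhou}. Counting strong marginal signals by an eigenvalue follows~\cite{fansong}. Our stabilization uses Huber's function~\cite{huber}, and our minimax lower bound is the usual change-of-measure converse for list decoding.

Section~\ref{sec:method} defines the two screening rules. Section~\ref{sec:theory} gives the conditions and theorems, and Section~\ref{sec:discussion} discusses their scope. The appendix contains the proofs.

\section{Method}\label{sec:method}

\subsection{Aggregated Correlation Learning}

Let $\bm x_j,\bm y\in\mathbb R^n$ be the observed columns. Write $\langle\bm a,\bm b\rangle_n=\bm a^\top\bm b/n$ and $\|\bm a\|_n^2=\langle\bm a,\bm a\rangle_n$, and let $\circ$ be the entrywise product. Let $\tilde{\bm x}_j$ and $\tilde{\bm y}$ be the columns after centering and scaling to $\|\cdot\|_n=1$, and put $\tilde{\bm x}_0=\bm1$. The aggregated correlation of~\cite{zhang} is
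\[
\acor(\bm x_j)=\max_{0\le k\le p,\,k\ne j}|\hat\rho_{jk}|,\qquad
\hat\rho_{jk}=\cor(\tilde{\bm x}_j\circ\tilde{\bm x}_k,\bm y),
\]
where an undefined sample correlation is set to zero. AcorSIS returns the set $\Sh$ of the $d$ variables with the largest scores. Ties are broken by index.

\subsection{Stabilized Aggregated Correlation Learning}

If $X_k$ belongs to a strong interaction, then $|X_k|$ and $|Y|$ tend to be large together. This inflates the variance of $\hat\rho_{jk}$ for every unrelated $j$. We therefore compute a second statistic, in which the response is multiplied by a bounded function of $X_k$. With $\Phi$ the standard normal distribution function, let
\[
\psi(x)=\frac{\max\{-1/2,\min(x,1/2)\}}{2\Phi(1/2)-1}.
\]
This function is odd and satisfies $\psi^2<1.71$. For $G\sim{\cal N}(0,1)$, integration by parts gives $\E\{G\psi(G)\}=1$. Put $\hat{\bm h}_0=\tilde{\bm y}$ and, for $k\ge1$,
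\begin{equation}\label{eq:hhat}
\hat m_k=\langle\tilde{\bm x}_k\circ\tilde{\bm x}_k,\tilde{\bm y}\rangle_n,\qquad
\hat{\bm h}_k=\hat m_k\tilde{\bm x}_k+\psi(\tilde{\bm x}_k)\circ\Big\{\tilde{\bm y}-\frac{\hat m_k}{2}(\tilde{\bm x}_k\circ\tilde{\bm x}_k-\bm1)\Big\},
\end{equation}
where $\psi$ acts entrywise. The {\it stabilized aggregated correlation} is
\[
\sacor(\bm x_j)=\max_{0\le k\le p,\,k\ne j}\min(|\hat\rho_{jk}|,|\hat\theta_{jk}|),\qquad
\hat\theta_{jk}=\langle\tilde{\bm x}_j,\hat{\bm h}_k\rangle_n .
\]
SacorSIS returns the set $\Sh^{\rm st}$ of the $d$ variables with the largest stabilized scores. Because of the minimum, the rule does not have to identify the variables that inflate the variance.

\subsection{Memory and Computation}

For $k=0,\dots,p$ in turn, one forms $\hat{\bm h}_k$, computes $\hat\rho_{jk}$ and $\hat\theta_{jk}$ for all $j\ne k$, and updates $p$ running maxima. This takes $O(np^2)$ operations and $O(n+p)$ memory beyond the data, as for AcorSIS.

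\section{Theoretical Property}\label{sec:theory}

The law of $(X,Y)$ may depend on $n$. The scores and $\T$ are unchanged when variables are shifted or rescaled, so we take $\E X_j=\E Y=0$ and $\E X_j^2=\E Y^2=1$. Put $X_0=1$ and $\bm\Sigma={\rm cov}(X)$. The {\it effects} are the products $X_jX_k$ with $0\le j<k\le p$. Define
\[
\rho_{jk}=\cor(X_jX_k,Y),\quad \rho_j=\max_{0\le k\le p,\,k\ne j}|\rho_{jk}|,\quad
\rho_*=\min_{j\in\T}\rho_j,\quad \eta=\Big(\frac{\log p}{n}\Big)^{1/2}.
\]
A lower bound on $\rho_*$ asks for only one visible effect per active variable. Let $\Lambda_Z$ be the largest eigenvalue among the population correlation matrices of at most $d$ effects. Let $\Lambda_X\le\Lambda_Z$ be the same quantity for main effects only.

\begin{lem}\label{lem:count}
If $t>0$ and $dt^2>2\Lambda_Z$, then fewer than $d$ variables satisfy $\rho_j\ge t$.
\end{lem}

We first apply the lemma in the setting of~\cite{zhang}. For positive constants $c_1,\dots,c_5$, Theorem~1 there assumes the following.
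\begin{itemize}
\item[(Z1)] Every effect with a nonzero coefficient has $\hat\rho_{jk}^2\ge n^{-1/2+c_2}$.
\item[(Z2)] Every sample correlation matrix of at most $n/\log n$ effects has its eigenvalues in the interval $[n^{-1/2+c_3},n^{1/2-c_4}]$.
\end{itemize}
In (Z2) the product columns are standardized, as in the proof given there. That theorem also assumes normal errors, a mean vector of squared length $o(n^{1+c_1})$, $\log p=o(n^{1/2-c_5})$, $c_1<1/2<c_2+c_4$, and $d/n^{1/2+c_1}\to\infty$.

\begin{prop}\label{prop:source}
(a) For large $n$, every data set satisfying (Z1) and the upper bound in (Z2) has $\T\subseteq\Sh$ whenever $d>2n^{1-c_2-c_4}$.

(b) If $X\sim{\cal N}(\bm0,{\bf I})$ and $\log p\ge n^{1/4}$, then for every $c_4>0$ the upper bound in (Z2) fails with probability tending to one.
\end{prop}

Part (a) contains the theorem of~\cite{zhang}, with fewer assumptions and a smaller $d$. Part (b) shows that (Z2) has to be abandoned to reach higher dimensions. We use the following population conditions.

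\medskip
{\it Condition 1.} $d\le n<p$ and $\log p=o(n)$.

{\it Condition 2.} There are constants $K$ and $q>4$ such that $\E|Y|^q\le K$, $\E\exp(X_j^2/K)\le2$ and $\var(X_jX_k)\ge1/K$ for all distinct $j,k\ge1$.

{\it Condition 3.} $X\sim{\cal N}(\bm0,\bm\Sigma)$ and $\log n=o(\log p)$.
\medskip

Condition 3 is needed only for exact constants. If $X$ and $\epsilon$ are normal, then Condition 2 holds automatically, since the moments of a centered quadratic polynomial in normal variables are bounded in terms of its variance.

\begin{thm}\label{thm:rate}
(Sure screening at the optimal rate). Under Conditions 1 and 2, there is a constant $C_0=C_0(K,q)$ such that $\rho_*\ge C_0\eta$ and $d\rho_*^2>8\Lambda_Z$ imply $\Pr(\T\subseteq\Sh)\to1$.
\end{thm}

If $\rho_*=n^{-a}$ with $0<a<1/2$, the theorem allows $\log p$ up to a constant multiple of $n^{1-2a}$. In contrast, (Z1) corresponds to $a<1/4$. Polynomially growing $p$ is included. The order $\rho_*^{-2}$ for $d$ cannot be reduced in general: if $\bm\Sigma={\bf I}$ in a normal design and disjoint interactions with equal coefficients explain half of the variance, then $|\T|=\rho_*^{-2}$.

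To state the exact threshold, let
\[
v_k=\var(X_kY),\qquad v=\max_{1\le k\le p}v_k,\qquad \tau=\max(4,2v).
\]
For normal designs, $1\le v_k\le5$ by Lemma~\ref{lem:normal} in the appendix. If $\bm\Sigma={\bf I}$, then $v_k=1+\beta_k^2+2\sum_{l\ne k}\beta_{kl}^2\le3$, where $\beta_{kl}=\beta_{lk}$. This special case is equivalent to Proposition~1 of~\cite{ip}.

\begin{thm}\label{thm:exact}
(Exact threshold of AcorSIS). Assume Conditions 1--3, and fix $\delta\in(0,1)$.

(a) If $\rho_*^2\ge(1+\delta)\tau\eta^2$ and $\Lambda_X=o(d\rho_*^2)$, then $\Pr(\T\subseteq\Sh)\to1$.

(b) Suppose that $\lambda_{\max}(\bm\Sigma)=p^{o(1)}$. If some $j_0\in\T$ satisfies $\rho_{j_0}^2\le(1-\delta)\tau\eta^2$ and $2v_{j_0}\le(1-\delta)\tau$, then $\Pr(\T\subseteq\Sh)\to0$.
\end{thm}

The two terms in $\tau$ have different sources. There are about $p^2$ products of two unrelated variables, whose sample correlations have variance about $1/n$. There are only about $p$ products containing a given $X_k$, but their sample correlations have variance about $v_k/n$. The condition on $v_{j_0}$ excludes the case in which the weak variable itself produces the largest spurious correlations. It holds automatically for $\delta<1/2$ if $\bm\Sigma={\bf I}$ and $|\T|\eta^2\to0$. For the customary size $d=[n/\log n]$, the eigenvalue requirement in (a) holds whenever $\Lambda_X=o(\log p/\log n)$.

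The next lemma explains the construction~\eqref{eq:hhat}. It replaces $X_kY$ by a variable that has the same covariance with every $X_j$ and has variance at most $2$. This is the variance at which the two terms in $\tau$ agree.

\begin{lem}\label{lem:h}
Let $X$ be normal, $m_k=\E(X_k^2Y)$, and $h_k=m_kX_k+\psi(X_k)\{Y-m_k(X_k^2-1)/2\}$. Then $\E(X_jh_k)=\E(X_jX_kY)$ for all $j,k\ge1$, and $\E h_k^2\le2$.
\end{lem}

\begin{thm}\label{thm:stable}
(Sure screening at the optimal constant). Assume Conditions 1--3. If $\rho_*^2\ge(4+\delta)\eta^2$ for a fixed $\delta>0$ and $\Lambda_X=o(d\rho_*^2)$, then $\Pr(\T\subseteq\Sh^{\rm st})\to1$.
\end{thm}

\begin{thm}\label{thm:lower}
(Lower bound for all rules). For $0<\rho<1$, let $P_{jk}$ be the law of the sample when $X\sim{\cal N}(\bm0,{\bf I})$ and $Y=\rho X_jX_k+(1-\rho^2)^{1/2}\epsilon_0$, with $\epsilon_0\sim{\cal N}(0,1)$ independent of $X$. Suppose that $p/d\to\infty$ and, for a fixed $\delta>0$,
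\[
-n\log(1-\rho^2)\le(4-\delta)\log(p/d).
\]
Then every possibly randomized rule ${\cal S}$ with $|{\cal S}|\le d$ satisfies $\min_{j<k}P_{jk}(\{j,k\}\subseteq{\cal S})\to0$.
\end{thm}

These models have $\rho_*=\rho$ and $\Lambda_Z=1$. Hence the signal order in Theorem~\ref{thm:rate} is optimal whenever $p\ge n^{1+c}$ for some $c>0$, and $\log p=o(n)$ is necessary when $\rho_*\to0$. The exact constants can be summarized as follows.

\begin{coro}\label{cor:minimax}
Let $d\le n$, $\log n=o(\log p)$, $\log p=o(n)$ and $2\le\Lambda_n=o(d\eta^2)$. For fixed $c>0$, consider all models~\eqref{eq:model} with normal $X$ and $\epsilon$, $\Lambda_X\le\Lambda_n$, and $\rho_*^2\ge c(\log p)/n$. Over this class, the worst-case probability of retaining $\T$
\begin{itemize}
\item[(i)] tends to $0$ for every rule of size $d$ if $c<4$, and tends to $1$ for SacorSIS if $c>4$;
\item[(ii)] tends to $0$ for AcorSIS if $c<10$, and tends to $1$ for AcorSIS if $c>10$.
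\end{itemize}
On the subclass with $\bm\Sigma={\bf I}$, the same statements hold with $6$ in place of $10$.
\end{coro}

\section{Discussion}\label{sec:discussion}

Aggregated correlation learning handles the same orders of dimension and signal as correlation learning for main effects. Its constant is suboptimal when some variable has $\var(X_kY)>2$. This happens in simple models. For example, case (c) of the simulation in~\cite{zhang}, with independent variables, has $v=16/7$. SacorSIS removes the loss without estimating $\bm\Sigma$ or the regression function.

The results are asymptotic, and we make no claim about the relative performance of the two rules in small samples. As in~\cite{zhang}, the active variables must be visible through marginal correlations. For nonnormal designs and for polynomially growing $p$, we have obtained the rate but not the exact constant.

\appendix
\section{Proofs}

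We write $\Pn$ for the sample average, $\|\cdot\|$ for the Euclidean norm, and $C$ for constants depending only on $K$ and $q$. All order symbols are uniform over the indices concerned. Put $r_{jk}=\E(X_jX_k)$, $\sigma_{jk}^2=\var(X_jX_k)$ and $\theta_{jk}=\E(X_jX_kY)$, so that $\rho_{jk}=\theta_{jk}/\sigma_{jk}$. For each $j$, fix $k(j)\ne j$ with $|\rho_{jk(j)}|=\rho_j$.

\pf{Lemma~\ref{lem:count}}
Suppose that $d$ variables have $\rho_j\ge t$. Among the corresponding effects $X_jX_{k(j)}$, each occurs at most twice, so between $d/2$ and $d$ of them are distinct. Let $Z$ be the vector of these distinct effects after standardization, and let $\bm a=\E(ZY)$. Then $\|\bm a\|^4=\{\E(Y\bm a^\top Z)\}^2\le\Lambda_Z\|\bm a\|^2$. Hence $dt^2/2\le\|\bm a\|^2\le\Lambda_Z$, a contradiction. \qed

\pf{Proposition~\ref{prop:source}}
(a) Since $\Sh$ increases with $d$, we may take $d=[2n^{1-c_2-c_4}]+1$, which is at most $n/\log n$ for large $n$. Apply Lemma~\ref{lem:count} to the empirical law of the standardized data. Fewer than $d$ variables have $\acor^2(\bm x_j)\ge n^{-1/2+c_2}$, and by (Z1) they include $\T$.

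(b) Let $N=[n/\log n]$. Each $x_{1j}$ lies in $[n^{1/8},n^{1/8}+1]$ with probability $\exp\{-(1/2+o(1))n^{1/4}\}$. With probability tending to one, the first row therefore has $2N$ such entries. Group the first $2N$ such columns into $N$ pairs. Their other rows remain independent standard normal.

By Markov's inequality with fourth moments and a union bound, the sample moments of degree at most four of all these pairs converge uniformly to the normal moments. The first row contributes only $O(n^{-1/2})$ to them. Thus each standardized product column has first entry $(1+o_P(1))n^{1/4}$. The largest eigenvalue of the correlation matrix of these columns is at least $1/n$ times the squared length of the first row. This is $(1+o_P(1))n^{1/2}/\log n$, which exceeds $n^{1/2-c_4}$. \qed

\medskip
The next two lemmas assume Conditions 1 and 2. Let
\[
M=\eta^{-4/q},\qquad W=Y1_{\{|Y|\le M\}}-\E(Y1_{\{|Y|\le M\}}),
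\]
and let $\bm w$ be the sample vector of $W$. This truncation is used only in the analysis. Since $q>4$,
\begin{equation}\label{eq:trunc}
\eta M\to0,\qquad \E(Y-W)^2\le KM^{2-q}=o(\eta^2),\qquad \|\bm y-\bm w\|_n=o_P(\eta).
\end{equation}
Also $\E|W|^q\le C$ and $\E(Y-W)^4\to0$. Call a function $U$ of $(X,Y)$ {\it admissible} if $\E U^4\le C$ and $|U|\le CM(1+X_j^2+X_k^2)$ for some $j,k$. By H\"older's inequality, $X_j$, $X_jX_k$, $X_jW$ and $X_jX_kW$ are admissible, including when $j=k$.

\begin{lem}\label{lem:max}
Fix $\alpha\ge0$ and let $1\le V=V_n\le C$. For a deterministic family of at most $p^{\alpha+o(1)}$ admissible variables with variances at most $V+o(1)$,
\[
\max_U|(\Pn-\E)U|\le\{(2\alpha V)^{1/2}+o_P(1)\}\eta .
\]
\end{lem}

\pf{Lemma~\ref{lem:max}}
Let $U_0=U-\E U$ and $\lambda=O(\eta)$. Since $\eta M\to0$, Condition 2 shows that $\E e^{4|\lambda U_0|}$ is bounded. H\"older's inequality then bounds $\E(|U_0|^3e^{|\lambda U_0|})$. By Taylor's formula,
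\[
\log\E e^{\lambda U_0}\le\lambda^2\var(U)/2+O(|\lambda|^3).
\]
For bounded $t>0$, Chernoff's bound with $\lambda=\pm t\eta/V$ gives $\Pr(|\Pn U_0|>t\eta)\le2p^{-t^2/(2V)+o(1)}$. Take $t=(2\alpha V)^{1/2}+\gamma$ for any fixed $\gamma>0$, and sum over the family. \qed

\medskip
For distinct $j,k\ge1$, define the admissible variables
\[
U_{j0}=X_jW,\qquad U_{jk}=(X_jX_k-r_{jk})W-\theta_{k0}X_j-\theta_{j0}X_k.
\]
The last two terms account for centering the columns. Put $\xi_{jk}=(\Pn-\E)U_{jk}/\sigma_{jk}$, allowing $k=0$.

\begin{lem}\label{lem:expand}
Uniformly over all pairs,
\[
|\hat\rho_{jk}|\le(1+o_P(1))|\rho_{jk}+\xi_{jk}|+o_P(\eta).
\]
On any deterministic set of at most $n$ pairs, the relation holds with equality.
\end{lem}

\pf{Lemma~\ref{lem:expand}}
Let $j,k\ge1$ and $\bm z=(\bm x_j-\bar x_j\bm1)\circ(\bm x_k-\bar x_k\bm1)$. Let $\hat\sigma_{jk}$ and $\hat\sigma_y=1+O_P(n^{-1/2})$ be the sample standard deviations of $\bm z$ and $\bm y$. By Lemma~\ref{lem:max} and~\eqref{eq:trunc}, the quantities $\bar x_j$, $\Pn(X_jX_k)-r_{jk}$, $\Pn X_j^2-1$ and $\Pn(X_jW)-\theta_{j0}$ are $O_P(\eta)$. Also $\bar w=O_P(n^{-1/2})=o_P(\eta)$. The sample covariance of $\bm z$ and $\bm w$ is therefore
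\[
\Pn(X_jX_kW)-\bar x_j\Pn(X_kW)-\bar x_k\Pn(X_jW)+(\bar x_j\bar x_k-\bar z)\bar w=\Pn U_{jk}+o_P(\eta).
\]
Moreover, $\E U_{jk}=\theta_{jk}+o(\eta)$ by~\eqref{eq:trunc}. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
|\hat\sigma_y\hat\rho_{jk}-\widehat{\rm cov}(\bm z,\bm w)/\hat\sigma_{jk}|\le\|\bm y-\bm w\|_n=o_P(\eta).
\end{equation}
The right side does not depend on the pair, so the tail of $Y$ requires no union bound.

For the denominator, put $Q=(X_jX_k-r_{jk})^2$. The triangle inequality gives $\hat\sigma_{jk}=(\Pn Q)^{1/2}+O_P(\eta)$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, Chernoff's bound gives
\[
\Pr(\Pn Q\le\sigma_{jk}^2-t)\le\exp\{-nt^2/(2\E Q^2)\}.
\]
As $\log p=o(n)$, we obtain $\hat\sigma_{jk}/\sigma_{jk}\ge1-o_P(1)$ over all pairs. We also have $\Pr(|\Pn Q-\sigma_{jk}^2|>t)\le C/(n^2t^4)$. Thus $\hat\sigma_{jk}/\sigma_{jk}=1+o_P(1)$ over any $n$ given pairs. This proves both assertions for $k\ge1$. For $k=0$, the same argument applies with $\bm z=\bm x_j$, whose sample covariance with $\bm w$ is $\Pn U_{j0}-\bar x_j\bar w$. \qed

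\pf{Theorem~\ref{thm:rate}}
By Lemma~\ref{lem:count}, the set $\{j:\rho_j\ge\rho_*/2\}$ has fewer than $d$ elements. It contains $\T$, so $|\T|<n$. By Lemma~\ref{lem:max}, there is $C_1$ such that $\max|\xi_{jk}|\le C_1\eta$ with probability tending to one. Take $C_0=5C_1$. By Lemma~\ref{lem:expand}, all scores outside this set are at most $(0.7+o_P(1))\rho_*$. The same lemma, applied to $(j,k(j))$ for $j\in\T$, shows that all active scores are at least $(0.8-o_P(1))\rho_*$. Hence $\T\subseteq\Sh$ with probability tending to one. \qed

\medskip
For a normal design, write $X_j=\bm u_j^\top G$, where $\|\bm u_j\|=1$ and $G\sim{\cal N}(\bm0,{\bf I}_p)$ is independent of $\epsilon$. For some $\bm b$ and symmetric ${\bf H}$,
\[
Y=\bm b^\top G+\tfrac12(G^\top{\bf H}G-{\rm tr}\,{\bf H})+\epsilon,\qquad \|\bm b\|^2+\tfrac12\|{\bf H}\|_F^2\le1 .
\]
For $j,k\ge1$ we have $\theta_{j0}=\bm b^\top\bm u_j$, $\theta_{jk}=\bm u_j^\top{\bf H}\bm u_k$, $m_k=\theta_{kk}$ and $\sigma_{jk}^2=1+r_{jk}^2$. Put $e_j=\theta_{j0}^2+\|{\bf H}\bm u_j\|^2$. Separating the component of $G$ along $\bm u_k$ gives
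\begin{equation}\label{eq:split}
Y=\tfrac12m_k(X_k^2-1)+X_kA_k+R_k .
\end{equation}
Here $A_k$ and $R_k$ are functions of $(G-X_k\bm u_k,\epsilon)$, which is independent of $X_k$. We have $\E R_k=0$, and $A_k=\theta_{k0}+\bm u_k^\top{\bf H}(G-X_k\bm u_k)$ is normal with $\E A_k^2=e_k-m_k^2$.

We also use a coupling. Given $j$, let $G^*=G+(X^\dagger-X_j)\bm u_j$, where $X^\dagger$ is an independent standard normal variable. A star marks a variable computed from $(G^*,\epsilon)$. This pair has the law of $(G,\epsilon)$ and is independent of $X_j$. By~\eqref{eq:split} with $k=j$,
\begin{equation}\label{eq:couple}
\E(Y-Y^*)^4\le Ce_j^2,\qquad\mbox{and also}\qquad X_k-X_k^*=r_{jk}(X_j-X^\dagger).
\end{equation}

\begin{lem}\label{lem:normal}
Under Conditions 1--3, the following statements hold.

(i) $|\rho_{jk}|\le|\theta_{jk}|\le e_j^{1/2}$. For every $S\subseteq\{1,\dots,p\}$, we have $\sum_{j\in S}e_j\le2\lambda_{\max}(\bm\Sigma_{SS})$ and $\sum_{j\in S}r_{jk}^2\le\lambda_{\max}(\bm\Sigma_{SS})$.

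(ii) $v_k=1+\theta_{k0}^2+2\|{\bf H}\bm u_k\|^2$. In particular, $1\le v_k\le\min(5,1+2e_k)$.

(iii) If $e_j=o(1)$, then $\var(U_{jk})/\sigma_{jk}^2\le v_k+o(1)$ uniformly in $k\ne j$, where $v_0=1$.
\end{lem}

\pf{Lemma~\ref{lem:normal}}
The first claim of (i) follows from the formulas above. The other two follow because $\sum_{j\in S}\bm u_j\bm u_j^\top$ has largest eigenvalue $\lambda_{\max}(\bm\Sigma_{SS})$ and $\|\bm b\|^2+\|{\bf H}\|_F^2\le2$.

For (ii), \eqref{eq:split} gives $1=m_k^2/2+\E A_k^2+\E R_k^2$ and
\[
\E(X_k^2Y^2)=5m_k^2/2+3\E A_k^2+\E R_k^2=1+2e_k.
\]
Subtracting $\theta_{k0}^2$ gives the formula, and $\|\bm b\|^2+2\|{\bf H}\|_F^2\le4$ gives $v_k\le5$.

For (iii), note that $\E(W-Y^*)^4=o(1)$ and $\theta_{j0}=o(1)$. This settles $k=0$. For $k\ge1$, write $r=r_{jk}$ and $X_k=rX_j+X'$, and let $B=X'Y^*-\theta_{k0}$. The pair $(B,Y^*)$ is independent of $X_j$. Up to errors that are $o(1)$ in $L^2$,
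\[
U_{jk}=r(X_j^2-1)Y^*+X_jB,\qquad X_kY-\theta_{k0}=rX_jY^*+B .
\]
Thus $\var(U_{jk})=2r^2+\E B^2+o(1)$ and $v_k=r^2+\E B^2+o(1)$. Since $v_k\ge1$, it follows that $\var(U_{jk})=v_k+r^2+o(1)\le(1+r^2)v_k+o(1)$. \qed

\pf{Theorem~\ref{thm:exact}(a)}
Choose $\kappa=\kappa_n\to0$ such that $d\kappa^2\rho_*^2>2\Lambda_X$, and let
\[
\cE=\{j\ge1:e_j\ge\kappa^2\rho_*^2\}.
\]
Lemma~\ref{lem:normal}(i) gives $\T\subseteq\cE$. It also gives $|\cE|<d$, since a subset of $\cE$ of size $d$ would violate the bound on $\sum e_j$. For $j\notin\cE$, we have $e_j=o(1)$ and $\rho_j\le\kappa\rho_*$.

We apply Lemmas~\ref{lem:max} and~\ref{lem:expand} to three families, using $\eta=O(\rho_*)$. The pairs $(j,k(j))$ with $j\in\T$ number at most $n=p^{o(1)}$. Taking $\alpha=0$ gives
\begin{equation}\label{eq:signal}
\min_{j\in\T}|\hat\rho_{jk(j)}|\ge(1-o_P(1))\rho_* .
\end{equation}
For $j,k\notin\cE$, including $k=0$, Lemma~\ref{lem:normal} allows $\alpha=2$ and $V=1$. Hence
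\begin{equation}\label{eq:null}
\max_{j,k\notin\cE}|\hat\rho_{jk}|\le2\eta+o_P(\rho_*).
\end{equation}
For $j\notin\cE$ and $k\in\cE$, it allows $\alpha=1$ and $V=v$. The maximum over these pairs is at most $(2v)^{1/2}\eta+o_P(\rho_*)$. With probability tending to one, every active variable therefore outranks every variable outside $\cE$. Since $|\cE|<d$, the result follows. \qed

\pf{Theorem~\ref{thm:exact}(b)}
We may assume $|\T|\le d$, since otherwise the probability is zero.

{\it Step 1: the score of $j_0$.} By Lemma~\ref{lem:normal}(i), the set ${\cal F}=\{0\}\cup\{k:e_k\ge1/n\}$ has $p^{o(1)}$ elements. Thus $\xi_{j_0k}=o_P(\eta)$ for $k\in{\cal F}$. For $k\notin{\cal F}$, we have $|\rho_{j_0k}|\le n^{-1/2}=o(\eta)$. For these $k$, Lemma~\ref{lem:normal}(iii) with the indices exchanged allows $\alpha=1$ and $V=v_{j_0}$ in Lemma~\ref{lem:max}. By Lemma~\ref{lem:expand},
\[
\acor(\bm x_{j_0})\le\max\{\rho_{j_0},(2v_{j_0})^{1/2}\eta\}+o_P(\eta)\le\{(1-\delta)\tau\}^{1/2}\eta+o_P(\eta).
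\]
It suffices to show that, for every fixed $\delta'>0$, more than $n$ variables have scores above $(\tau^{1/2}-\delta')\eta$ with probability tending to one.

{\it Step 2: reduction to independent columns.} We use the restricted invertibility theorem~\cite[Theorem 2]{ss} in the following form. For a nonzero positive semidefinite $p\times p$ matrix $\bm\Gamma$ and $0<\gamma<1$, there is a set $J$ with
\[
|J|\ge\lfloor\gamma^2{\rm tr}\,\bm\Gamma/\lambda_{\max}(\bm\Gamma)\rfloor,\qquad
\lambda_{\min}(\bm\Gamma_{JJ})\ge(1-\gamma)^2{\rm tr}\,\bm\Gamma/p .
\]
Choose $k_*$ with $v_{k_*}=v$. Let $\T'=\T\cup\{k_*\}$ and $\bm\Gamma={\rm cov}(X\mid X_{\T'})$. Then $\bm\Gamma\preceq\bm\Sigma$ and ${\rm tr}\,\bm\Gamma\ge p-(n+1)\lambda_{\max}(\bm\Sigma)$. Taking $\gamma=n^{-10}$ gives a set $J$ of size $p^{1-o(1)}$ with $\bm\Gamma_{JJ}\succeq(1-3n^{-10}){\bf I}$. In particular, $J$ is disjoint from $\T'$.

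On an enlarged probability space, we can split off an ${\cal N}(\bm0,(1-3n^{-10}){\bf I})$ component from $X_J-\E(X_J\mid X_{\T'})$. After rescaling, this gives independent columns $\bm g_j\sim{\cal N}(\bm0,{\bf I}_n)$, $j\in J$, which are independent of $(\bm x_{k_*},\bm y)$. Each $x_{ij}-g_{ij}$ is centered normal with variance at most $6n^{-10}$. With probability tending to one, all $|x_{ij}|\le n^{1/2}$ and all $|x_{ij}-g_{ij}|\le n^{-4}$. Since $\hat\sigma_{jk}\ge1-o_P(1)$, replacing $\bm x_j$ by $\bm g_j$ for $j\in J$ changes the correlations by $O_P(n^{-3})=o_P(\eta)$. We make this replacement.

{\it Step 3: one spurious correlation.} A superscript $c$ denotes centering of a vector. Fix $t>0$ and a new constant $\gamma\in(0,1/2)$. For a centered vector $\bm x$, put $\bm a=(\bm x\circ\bm w^c)^c$. Given $\nu\in[1,5]$, call $\bm x$ {\it $\nu$-regular} if
\[
\|\bm x\|_n^2\le1+\gamma,\qquad \|\bm a\|_n^2\ge(1-\gamma)\nu,\qquad \|\bm x\circ\bm a\|_n\le\eta^{-1/2}.
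\]
Since $\E(X_k^4W^4)\le C$, the inequalities of Chebyshev and Markov show that $\bm x_{k_*}^c$ is $v$-regular with probability tending to one. In the same way, each given $\bm g_k^c$ is $1$-regular with probability tending to one.

Condition on $\bm y$ and a $\nu$-regular $\bm x$, and let $\bm g\sim{\cal N}(\bm0,{\bf I}_n)$ be independent of them. Put $\zeta=\bm g^\top\bm a/\|\bm a\|$ and $\bm g'=\bm g^c-\zeta\bm a/\|\bm a\|$. Then $\zeta$ is standard normal and independent of $\bm g'$, whose entries have variances at most one. Define the event
\[
{\cal B}(\bm g,\bm x)=\big\{0\le\zeta-t(\log p)^{1/2}\le1,\ \ \|\bm g'\circ\bm x\|_n\le1+\gamma\big\}.
\]
By Markov's inequality, its second requirement has probability at least $\gamma/(1+\gamma)$. Hence
\begin{equation}\label{eq:prob}
\Pr\{{\cal B}(\bm g,\bm x)\mid\bm x,\bm y\}\ge p^{-t^2/2-o(1)}.
\end{equation}
On this event, the sample covariance of $\bm g^c\circ\bm x$ and $\bm w$ is $\langle\bm g,\bm a\rangle_n\ge t\eta\{(1-\gamma)\nu\}^{1/2}$. The sample standard deviation of $\bm g^c\circ\bm x$ is at most
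\[
\|\bm g'\circ\bm x\|_n+\zeta\|\bm x\circ\bm a\|_n/\|\bm a\|\le1+\gamma+O(\eta^{1/2}).
\]
As in~\eqref{eq:cs}, it follows that
\begin{equation}\label{eq:spurious}
\cor(\bm g^c\circ\bm x,\bm y)\ge\Big[\frac{t\{(1-\gamma)\nu\}^{1/2}}{1+\gamma}-o_P(1)\Big]\eta ,
\end{equation}
with a remainder that does not depend on $\bm g$ or $\bm x$.

{\it Step 4: products containing $X_{k_*}$.} Take $t<\sqrt2$. Given $\bm y$ and a $v$-regular $\bm x_{k_*}^c$, the events ${\cal B}(\bm g_j,\bm x_{k_*}^c)$, $j\in J$, are independent. By~\eqref{eq:prob}, the number that occur is binomial with mean at least $p^{1-t^2/2-o(1)}\gg n$. Choose $t$ near $\sqrt2$ and $\gamma$ small. By~\eqref{eq:spurious}, more than $n$ scores exceed $\{(2v)^{1/2}-\delta'\}\eta$ with probability tending to one.

{\it Step 5: products of two unrelated variables.} Take $\sqrt2<t<2$, and split $J$ into halves $J_1$ and $J_2$. By Markov's inequality, at least half of the vectors $\bm g_k^c$, $k\in J_2$, are $1$-regular with probability tending to one. Let $\bm a_k=(\bm g_k^c\circ\bm w^c)^c$. Normal tail bounds, conditionally on $\bm w$, give $\max_k\|\bm a_k-\bm g_k\circ\bm w\|_n=o_P(1)$.

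Bernstein's inequality~\cite[Theorem 2.8.2]{vershynin} states that, for independent centered $Z_i$ with bounded sub-exponential norms, $|\sum_i f_iZ_i|\le C(\|\bm f\|u^{1/2}+u\max_i|f_i|)$ with probability at least $1-2e^{-u}$. Apply it conditionally on $\bm w$, with $f_i=w_i^2/n$ and $u=3\log p$. This gives
\[
\max_{k,l\in J_2}\Big|\frac1n\sum_iw_i^2(g_{ik}g_{il}-1_{\{k=l\}})\Big|=O_P\{\eta(\Pn W^4)^{1/2}+\eta^2M^2\}=o_P(1).
\]
Consequently $\max_{k\ne l}|\langle\bm a_k,\bm a_l\rangle_n|=o_P(1)$.

Now condition on $\bm y$ and the columns in $J_2$, on an event of probability tending to one where these properties hold. Fix $j\in J_1$. For distinct regular $k$ and $l$, the variables $\zeta_k,\zeta_l$ of Step 3 have correlation $o(1)$. Therefore
\[
\Pr\{{\cal B}(\bm g_j,\bm g_k^c)\cap{\cal B}(\bm g_j,\bm g_l^c)\}\le\Pr\{\zeta_k+\zeta_l\ge2t(\log p)^{1/2}\}\le p^{-t^2+o(1)}.
\]
By Bonferroni's inequality and $t^2>2$, the union of these events over regular $k$ has probability at least
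\[
p^{1-t^2/2-o(1)}-p^{2-t^2+o(1)}=p^{1-t^2/2-o(1)}.
\]
The unions are conditionally independent over $j\in J_1$. The number that occur is thus binomial with mean at least $p^{2-t^2/2-o(1)}\gg n$. Choose $t$ near $2$ and $\gamma$ small. By~\eqref{eq:spurious}, more than $n$ scores exceed $(2-\delta')\eta$ with probability tending to one. Together with Step 4, this proves the claim in Step 1. \qed

\pf{Lemma~\ref{lem:h}}
By~\eqref{eq:split}, $h_k=m_kX_k+\psi(X_k)D$, where $D=X_kA_k+R_k$ and $\E D^2=1-m_k^2/2$. Since $\psi$ is odd and $\E R_k=0$, we have $\E\{X_k\psi(X_k)D\}=0$. Hence
\[
\E h_k^2=m_k^2+\E\{\psi^2(X_k)D^2\}\le m_k^2+2(1-m_k^2/2)=2 .
\]
Write $X_j=r_{jk}X_k+X'$, where $(X',A_k,R_k)$ is independent of $X_k$. Using $\E\psi(X_k)=0$ and $\E\{X_k\psi(X_k)\}=1$, we obtain $\E(X_jh_k)=r_{jk}m_k+\E(X'A_k)$. By~\eqref{eq:split}, $\E(X_jX_kY)$ has the same value. \qed

\pf{Theorem~\ref{thm:stable}}
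Define $\kappa$ and $\cE$ as in the proof of Theorem~\ref{thm:exact}(a). The bounds~\eqref{eq:signal} and~\eqref{eq:null} remain valid, since they used the signal assumption only through $\eta=O(\rho_*)$. Let ${\cal K}=(\cE\cup\{k(j):j\in\T\})\setminus\{0\}$, which has at most $2n$ elements. For $k\in{\cal K}$, put
\[
h_k'=m_kX_k+\psi(X_k)\big[W-m_k\{\min(X_k^2,M)-1\}/2\big],
\]
and let $\bm h_k'$ be its sample vector. The second and fourth moments of $(X_k^2-M)_+$ are $O(e^{-M/4})=o(\eta^4)$. With~\eqref{eq:trunc}, this gives $\E(h_k-h_k')^2=o(\eta^2)$ and $\E(h_k-h_k')^4=o(1)$.

We first show that
\begin{equation}\label{eq:happrox}
\max_{k\in{\cal K}}\|\hat{\bm h}_k-\bm h_k'\|_n=o_P(\eta).
\end{equation}
Lemma~\ref{lem:max} with $\alpha=0$ shows that $\bar x_k$, $\Pn X_k^2-1$ and $\Pn(X_k^2W)-m_k$ are $o_P(\eta)$ on ${\cal K}$. Chebyshev's inequality and a union bound give $\Pn X_k^4=O_P(1)$ and $\Pn(X_k^2-M)_+^2=o_P(\eta^2)$ on ${\cal K}$. Also $\|\tilde{\bm y}-\bm w\|_n=o_P(\eta)$. Hence
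\[
\|\tilde{\bm x}_k-\bm x_k\|_n,\qquad \|\tilde{\bm x}_k\circ\tilde{\bm x}_k-\min(\bm x_k\circ\bm x_k,M)\|_n,\qquad |\hat m_k-m_k|
\]
are all $o_P(\eta)$. Since $\psi$ is Lipschitz and is constant on each side of $[-1/2,1/2]$, we also have $\max_i|\psi(\tilde x_{ik})-\psi(x_{ik})|=o_P(\eta)$. Substitution in~\eqref{eq:hhat} proves~\eqref{eq:happrox}.

The variables $h_k'$ and $U_{jk}'=X_j(h_k'-\E h_k')$ are admissible, and $\E U_{jk}'=\theta_{jk}+o(\eta)$ by Lemma~\ref{lem:h}. The vector $\tilde{\bm x}_j$ is centered and has $\|\tilde{\bm x}_j\|_n=1$. Also $\bar x_j(\Pn-\E)h_k'=o_P(\eta)$, and the sample standard deviation of $\bm x_j$ is $1+o_P(1)$. Thus~\eqref{eq:happrox} yields, uniformly over all $j$ and $k\in{\cal K}$,
\begin{equation}\label{eq:thetahat}
\hat\theta_{jk}=(1+o_P(1))\{\theta_{jk}+(\Pn-\E)U_{jk}'\}+o_P(\eta).
\end{equation}

Consider first the pairs $(j,k(j))$ with $j\in\T$. They satisfy $|\theta_{jk(j)}|\ge\rho_*$. If $k(j)\ge1$, the fluctuation in~\eqref{eq:thetahat} is $o_P(\eta)$ by Lemma~\ref{lem:max} with $\alpha=0$. If $k(j)=0$, then $\hat\theta_{j0}=\hat\rho_{j0}$. Together with~\eqref{eq:signal}, this gives
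\[
\min_{j\in\T}\sacor(\bm x_j)\ge(1-o_P(1))\rho_* .
\]

Now let $j\notin\cE$ and $k\in\cE$, so that $|\theta_{jk}|\le\kappa\rho_*$. Since $d\kappa^2>\Lambda_X$, Lemma~\ref{lem:normal}(i) shows that each $k$ has fewer than $d$ indices $j$ with $|r_{jk}|\ge\kappa$. These pairs number at most $n^2=p^{o(1)}$, so their fluctuations are $o_P(\eta)$.

For the remaining pairs, $e_j$ and $r_{jk}$ are both $o(1)$. By~\eqref{eq:couple}, H\"older's inequality and $q>4$, we have $\E(h_k-h_k^*)^4=o(1)$. Since $h_k^*$ is independent of $X_j$, Lemma~\ref{lem:h} gives
\[
\var(U_{jk}')=\var(h_k)+o(1)\le2+o(1).
\]
Lemma~\ref{lem:max} with $\alpha=1$ and $V=2$ now shows that $\max_{j\notin\cE,\,k\in\cE}|\hat\theta_{jk}|\le2\eta+o_P(\rho_*)$. For $k\notin\cE$, we use~\eqref{eq:null} instead. Thus
\[
\max_{j\notin\cE}\sacor(\bm x_j)\le2\eta+o_P(\rho_*).
\]
The result follows from $\rho_*\ge(4+\delta)^{1/2}\eta$ and $|\cE|<d$. \qed

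\pf{Theorem~\ref{thm:lower}}
Let $\ell=\log(p/d)$, and let $P_0$ be the law under which $Y\sim{\cal N}(0,1)$ is independent of $X$. Under $P_{jk}$,
\[
\log\frac{dP_{jk}}{dP_0}=\mu+\frac12\sum_{i=1}^n(y_i^2-\epsilon_{0i}^2),\qquad
\mu=-\frac n2\log(1-\rho^2)\le(2-\delta/2)\ell .
\]
The variable $Y^2-\epsilon_0^2$ has mean zero and variance $10\rho^4+4\rho^2(1-\rho^2)\le10\rho^2$. The log likelihood ratio therefore has variance at most $5\mu\le10\ell$. By Chebyshev's inequality, it exceeds $(2-\delta/4)\ell$ with probability at most $160/(\delta^2\ell)$. Hence
\[
P_{jk}(\{j,k\}\subseteq{\cal S})\le\frac{160}{\delta^2\ell}+e^{(2-\delta/4)\ell}P_0(\{j,k\}\subseteq{\cal S}).
\]
The average of the last probability over all pairs is at most $\binom d2/\binom p2\le e^{-2\ell}$. The average of the left side therefore tends to zero. \qed

\pf{Corollary~\ref{cor:minimax}}
The theorems hold along every sequence of models, so their conclusions are uniform over the class. Theorems~\ref{thm:stable} and~\ref{thm:lower} give (i), since $\log(p/d)\sim\log p$ and $\eta\to0$. The positive part of (ii) follows from Theorem~\ref{thm:exact}(a), because $v\le5$ in general and $v\le3$ when $\bm\Sigma={\bf I}$.

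For the negative part, fix $\omega\in(0,1)$ and $r\in[0,1)$. Let $\cor(X_1,X_2)=r$, let all other correlations vanish, and take
\[
Y=\omega\,\frac{X_1X_2-r}{(1+r^2)^{1/2}}+c^{1/2}\eta X_3X_4+\epsilon,\qquad \epsilon\sim{\cal N}(0,1-\omega^2-c\eta^2).
\]
For large $n$, we have $\rho_*=\rho_3=c^{1/2}\eta$ and $\lambda_{\max}(\bm\Sigma)\le2$. By Lemma~\ref{lem:normal}(ii), $v_3\to1$ and
\[
v\ge v_1=1+2\omega^2\,\frac{1+3r^2}{1+r^2}.
\]
This value approaches $5$ as $\omega,r\to1$, and it approaches $3$ as $\omega\to1$ with $r=0$. Apply Theorem~\ref{thm:exact}(b) with $j_0=3$. \qed

\end{document}
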